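# Partition Facets for Survivable Network Design with Few or No Parallel Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the polytope of edge-survivable networks with arbitrary node types and ask when a partition inequality defines a facet. Grötschel, Monma and Stoer answered this for complete graphs with $k+1$ parallel edges between any two nodes, where $k$ is the largest type. We give necessary and sufficient conditions when any two parts are joined by exactly $\mu$ edges, for every $\mu\ge1$. We assume that the polytope is full-dimensional, that there are at least three parts, that some two parts require two or more disjoint paths, and that each part is a single node or has edge connectivity exceeding its largest type. The conditions are a parity rule, strengthened Erdős–Gallai inequalities, and one further inequality that is redundant for $\mu=1$. They remain sufficient when the parts are joined by at least $\mu$ edges.

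## 1 Introduction

Partition inequalities are among the most useful cutting planes for designing communication networks that survive link failures. Grötschel, Monma and Stoer [GMS92, Theorem (3.8)] determined which of them define facets on a complete graph with $k+1$ parallel edges between any two nodes; see also Stoer [S92]. Their proof modifies a construction of Chou and Frank [CF70] and uses parallel edges freely. It does not apply to the simple complete graph, and there their criterion is no longer sufficient.

Later polyhedral work includes that of Chopra [C94] and Bendali et al. [BDDMM10] on $k$-edge connected subgraphs, and that of Mahjoub et al. [MDMT17] on $k$-node connected subgraphs; [KM05] is a survey. These three papers treat a uniform requirement. We are not aware of a facet criterion for partition inequalities with arbitrary types on complete graphs of small multiplicity.

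The underlying existence problem has a longer history. Erdős and Gallai [EG60] and Chungphaisan [C74] characterized the degree sequences of graphs of bounded multiplicity. Edmonds [E64] used edge switches to make realizations $k$-edge connected; see Shook [S22] for a recent strengthening. Frank and Chou [FC70] considered nonuniform requirements without parallel edges, and we claim no novelty for the mere existence of optimal networks in that case. A facet proof needs many optimal networks that differ in a controlled way.

In this paper we determine the facet-defining partition inequalities when any two parts are joined by exactly $\mu\ge 1$ edges and the parts are single nodes or are well connected. This covers the partition of the simple complete graph into single nodes, with any positive types. For graphs with more edges between the parts we obtain sufficient conditions, which contain the theorem of [GMS92] and lower its multiplicity $k+1$ to the best possible value $k$ (for three or more parts).

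The main device is to build networks containing one hyperedge on three nodes. Replacing the hyperedge by each of the three paths on these nodes gives three optimal networks, and comparing them shows that three coefficients are equal.

Section 2 describes the model. Section 3 states the theorem, constructs the networks, and then gives the proof.

## 2 The Model

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges, and let $r\in\mathbf Z_+^V$ be a vector of **node types** with maximum $k$. For $W\subseteq V$ put
$$r(W):=\max_{v\in W}r_v,\qquad \operatorname{con}(W):=\min\{r(W),r(V\setminus W)\}.$$
An edge set $F$ is **feasible** if $|F\cap\delta(W)|\ge\operatorname{con}(W)$ for all $\emptyset\ne W\ne V$. Equivalently, any two nodes $u,v$ are joined by $\min\{r_u,r_v\}$ edge-disjoint paths in $F$. The convex hull of the incidence vectors of feasible sets is $k\mathrm{ECON}(G;r)$.

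A partition $W_1,\dots,W_p$ of $V$ is **proper** if $r(W_i)\ge1$ for all $i$. Number the parts so that $\operatorname{con}(W_i)$ is nonincreasing; the first two values are then equal. Let $I_1:=\{i\mid \operatorname{con}(W_i)=1\}$, and suppose that $\operatorname{con}(W_1)\ge2$. Put $U:=\{1,\dots,p\}$ and $c_i:=\max\{2,\operatorname{con}(W_i)\}$, so that

$$K:=c_1=c_2\ge c_3\ge\dots\ge c_p\ge2. \tag{2.1}$$

We write $c(X):=\sum_{i\in X}c_i$. The **partition inequality**, valid by [GMS92, (3.7)], is

$$x([W_1:\dots:W_p])\ \ge\ \lceil c(U)/2\rceil , \tag{2.2}$$

where $[W_1:\dots:W_p]$ is the set of edges joining different parts. A part $W$ is **solid** if $|W|=1$ or $G[W]$ is $(r(W)+1)$-edge connected.

For an integer $\mu\ge1$ and a sequence (2.1), define
$$\Delta_s(c):=\mu s(s-1)+\sum_{i>s}\min\{c_i,\mu s\}-\sum_{i\le s}c_i\qquad(1\le s\le p),$$
$$\rho(c):=\mu+\sum_{i\ge3}\min\{\mu,\lfloor c_i/2\rfloor\}-K .$$
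The $\Delta_s$ are the slacks in the inequalities of [EG60, C74]. The number $\rho$ measures the room for edge-disjoint paths between the first two parts. Rounded terms of the same kind occur in the detachment theorem of Jordán and Szigeti [JS03].

## 3 Polyhedral Results

### 3.1 Partition Inequalities

**(3.1) Theorem.** Let $k\mathrm{ECON}(G;r)$ be full-dimensional. Let $W_1,\dots,W_p$ be a proper partition into solid parts, with $p\ge3$ and $\operatorname{con}(W_1)\ge2$. If any two parts are joined by exactly $\mu\ge1$ edges, then (2.2) defines a facet if and only if one of the following holds:

(a) $c(U)$ is odd, $\rho(c)\ge0$, and $\Delta_s(c)\ge1$ for $s=2,\dots,p$;

(b) $c(U)$ is even, $I_1\neq\emptyset$, $\rho(c)\ge1$, and $\Delta_s(c)\ge2$ for $s=2,\dots,p$.

If any two parts are joined by at least $\mu$ edges, then each of (a) and (b) is still sufficient, and it is still necessary that $c(U)$ be odd or $I_1\ne\emptyset$.

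For $\mu=1$ we have $\Delta_2=2\rho$, so the conditions on $\rho$ are redundant. In particular:

**(3.2) Corollary.** On the simple complete graph with $n$ nodes and types $n-2\ge r_1=r_2\ge\dots\ge r_n\ge2$, the inequality $x(E)\ge\lceil\frac12\sum r_v\rceil$ defines a facet if and only if $\sum r_v$ is odd and
$$\sum_{i\le s}r_i<s(s-1)+\sum_{i>s}\min\{r_i,s\}\qquad(s=2,\dots,n).$$

For $\mu\ge 2$ the condition on $\rho$ cannot be dropped. If $\mu=2$ and $c=(6,6,3,3,3)$, then all $\Delta_s$ are positive but $\rho=-1$.

The next corollary shows when the criterion of [GMS92] remains correct.

**(3.3) Corollary.** Assume the hypotheses of (3.1), with any two parts joined by at least $\mu$ edges, and let
$$2(p-1)\ge s\,(K+2-\mu(s-1))\qquad(s=2,\dots,p).$$
Then (2.2) defines a facet if and only if $c(U)$ is odd or $I_1\ne\emptyset$. The displayed condition holds if $\mu\ge K$. It also holds, for every $\mu\ge1$, if $2(p-1)\ge\lfloor (K+3)^2/4\rfloor$.

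**Proof.** We have $\Delta_s\ge\mu s(s-1)+2(p-s)-sK\ge2$. The case $s=2$ of the condition gives $\rho\ge\mu+p-2-K\ge1$. The last two statements follow by maximizing over $s$. □

Both thresholds are sharp. For $K\ge3$, the types $(K,K,1)$ with $\mu=K-1$ violate (b). For even $K\ge4$ and $\mu=1$, so do $K/2+1$ nodes of type $K$ completed by nodes of type 1 to a total of $p=(K+2)(K+4)/8$.

We now construct the networks needed for the proof of (3.1).

### 3.2 Realizations with a Marked Set

In Sections 3.2–3.6, $c$ is a sequence (2.1) with $p\ge3$, and letters such as $x,y$ denote nodes of $U$. For $\emptyset\neq X\ne U$ put $\operatorname{con}_c(X):=\min\{\max_{i\in X}c_i,\max_{i\notin X}c_i\}$.

A **marked set** is a set $\tau\subseteq U$ with 0, 2 or 3 elements. Define $t$ on pairs of nodes as follows. It is 1 on $\tau$ if $|\tau|=2$, it is $\frac12$ on the three sides of $\tau$ if $|\tau|=3$, and it is 0 elsewhere. Thus $t$ contributes exactly 1 to every cut that splits $\tau$.

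A **$\tau$-realization** is a function $h=g+t$ on pairs, where $g\ge0$ is integral, $h\le\mu$, and $\sum_y h(xy)=c_x$ for all $x$. We regard $g$ as a multigraph and call its edges **movable**. We write $h(X,Y)$ for the weight between disjoint sets, and $d(X):=h(X,U\setminus X)$. This is an integer. We use the standard identities
$$d(X)+d(Y)=d(X\cap Y)+d(X\cup Y)+2h(X\setminus Y,Y\setminus X),$$
$$d(X)+d(Y)=d(X\setminus Y)+d(Y\setminus X)+2h(X\cap Y,U\setminus(X\cup Y)).$$

The realization is **survivable** if $d(X)\ge\operatorname{con}_c(X)$ for all $X$. It is **balanced** if $h(xy)\le c_x/2$ for all $x\ge3$ and all $y$. The cut conditions for two-element sets imply that $h$ is balanced and that $h(12)\le K-c_3/2$.

The **switch** $ab,a'b'\to aa',bb'$ replaces two movable edges on four distinct nodes by two others. It lowers by 2 the cuts separating $\{a,a'\}$ from $\{b,b'\}$, raises by 2 those separating $\{a,b\}$ from $\{a',b'\}$, and changes no other cut.

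**(3.4) Lemma.** Let $u\ne v$ and $Z\subseteq U\setminus\{u,v\}$. If $h(v,Z)-h(u,Z)>1$, then some $w\in Z$ has $g(vw)\ge1$ and $h(vw)\ge h(uw)+1$.

**Proof.** Otherwise $h(vw)-h(uw)\le|t(vw)-t(uw)|$ for each $w\in Z$. The right-hand sides sum to at most 1. □

**(3.5) Lemma.** If $\mu\ge K-c_3/2$, then a survivable $\tau$-realization exists for every $\tau$ with $c(U)-|\tau|$ even.

**Proof.** We use Mader's theorem [M78, F92]. It says that, in a 2-edge connected graph, the edges at a node of even degree can be split off in pairs while preserving all local edge connectivities between the other nodes.

Represent $\tau$ by an edge if $|\tau|=2$, and by a new node of degree 3 if $|\tau|=3$. Add a node $s$, joined to $x$ by $c_x-1$ edges if $x\in\tau$ and by $c_x$ edges otherwise. Each $x$ has $c_x$ edge-disjoint paths to $s$. Hence the graph is 2-edge connected, and any $x,y$ are joined by $\min\{c_x,c_y\}$ edge-disjoint paths.

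Split off $s$. No loop arises, since each $x$ needs its full degree. The resulting $h$ satisfies all cut conditions. Hence $h\le\max\{c_3/2,\,K-c_3/2\}\le\mu$. □

The difficult case is therefore

$$\mu<K-c_3/2. \tag{3.6}$$

### 3.3 From Balanced to Survivable Realizations

The next lemma shows that only the cuts around two nodes matter. Switching across minimal cuts is the idea of Edmonds [E64]. Here the switches must also respect unequal requirements, the balance condition and the marked set.

**(3.7) Lemma.** Assume (3.6). If there is a balanced $\tau$-realization, then there is a survivable one.

**Proof.** We first reduce to the case

$$h(xy)\le c_x/2\quad\text{for all }x,y. \tag{3.8}$$

Only the pair $12$ can violate (3.8). If it does, remove $j:=2h(12)-K$ movable edges from it. Nodes 1 and 2 then have degree $K'=2(K-h(12))\ge c_3$, the pair has weight $K'/2\ge1$, and (3.8) holds. Given a survivable realization of the new sequence that satisfies (3.8), put the $j$ edges back. The result is a survivable realization of $c$.

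From now on we keep (3.8). Note that a pair of weight 0 can always receive an edge.

*Step 1: all cuts can be made at least 2.* Otherwise choose disjoint minimal nonempty sets $A,A'$ with $d\le1$, named so that $|A\cap\tau|\le1$. Both have at least two nodes. For $\emptyset\ne Z\subsetneq A$,
$$h(Z,A\setminus Z)=\tfrac12\bigl(d(Z)+d(A\setminus Z)-d(A)\bigr)\ge\tfrac32,$$
and likewise in $A'$. In particular, $A'$ contains a movable edge $a'b'$.

All the weight leaving $A$ is at a single node $a_0$. By (3.8), a node $a\in A-a_0$ has a neighbor $b\in A-a_0$. Perform the switch $ab,a'b'\to aa',bb'$. It raises $d(A)$ by 2. Every lowered cut splits both $A$ and $A'$. Weights inside $A$ are integral, so such a cut had value at least $2+\frac32$, hence at least 4. The number of cuts of value at most 1 has decreased.

*Step 2: the extremal choice.* Let $\lambda(a,b)$ be the minimum value of a cut separating $a$ and $b$, and let $n_j$ count the pairs with $\lambda(a,b)\ge j$. Among the realizations with (3.8) and all cuts at least 2, maximize $(n_1,n_2,\dots)$ lexicographically.

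Suppose that some pair has $\lambda:=\lambda(u,v)<\min\{c_u,c_v\}$. Choose such a pair with $h(uv)$ maximum. It suffices to find a switch that respects (3.8) and $h\le\mu$, raises $\lambda(u,v)$, and lowers no value $\min\{\lambda(a,b),\lambda+1\}$. Call such a switch *improving*.

Let $A\ni u$ and $A'\ni v$ be the smallest shores of minimum $u$–$v$ cuts. They are disjoint, and by symmetry we may assume $|A\cap\tau|\le1$. Put $S:=U\setminus A'$. A $u$–$v$ cut that splits $A$ or $A'$ has value at least $\lambda+1$. For $u\in X\not\ni v$,

$$d(X)=d(X\cap S)+d(A'\setminus X)-\lambda+2h(S\setminus X,A'\cap X). \tag{3.9}$$

*If $w\in A'-v$ and $h(uw)+1\le h(vw)$, then the pair $uw$ can receive an edge. The same holds with the two sides exchanged.* The bounds $\mu$ and $c_w/2$ are clear. Suppose that $h(uw)+1>c_u/2$. Then $c_w>c_u$, so the pair $u,w$ also violates its requirement. Hence $h(uv)\ge h(uw)\ge(c_u-1)/2$. This gives
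$$\lambda\ge h(uv)+h(uw)\ge c_u-1\ge\lambda .$$
So all the weight leaving $A$ is at $u$, and $d(A-u)=1$. This is a contradiction.

*Step 3: two edges in $A$.* We have
$$\sum_{x\in A-u}\bigl(h(ux)-h(x,U\setminus A)\bigr)=c_u-\lambda\ge1,$$
and the terms are integers. Choose $x\in A-u$ with $h(ux)\ge h(x,U\setminus A)+1$. The pair $xv$ can receive an edge.

Let $\mathcal P$ be the family of sets $X$ with $u\in X\subseteq S-x$ and $d(X)=\lambda+1$. By submodularity, it is closed under unions. Let $P$ be its largest member, or $P:=\{u\}$ if it is empty. Put $B:=S\setminus P$.

The node $x$ has a neighbor $y\in A\cap B$. Suppose not. If $\mathcal P=\emptyset$, then $c_x=h(ux)+h(x,U\setminus A)<2h(ux)$, contrary to (3.8). Otherwise $d(P\cap A)\le\lambda+1$ by submodularity. Adding $x$ to $P\cap A$ changes the cut by $2h(x,U\setminus A)-c_x\le-2$, which is impossible.

The edges $ux$ and $xy$ are movable. Since $y\notin P$, (3.9) gives

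$$d(X)\ge\lambda+3\quad\text{if }u,y\in X,\ \ x,v\notin X,\ \ X\cap A'\ne\emptyset. \tag{3.10}$$

*Step 4: an edge in $A'$.* We find a movable edge $vq$ in $A'$ and a set $Q$ with $v\in Q\subseteq A'-q$, such that

- $Q=\{v\}$ or $d(Q)=\lambda+1$; and
- $h(B,B')=0$, where $B':=A'\setminus Q$.

Suppose first that some $q\in A'-v$ has $g(vq)\ge1$ and $h(vq)\ge h(uq)+1$. The switch $ux,qv\to uq,xv$ respects all bounds and raises every minimum $u$–$v$ cut. It is not improving, so some lowered cut $X$, with $u,q\in X$ and $x,v\notin X$, has $d(X)\le\lambda+2$. By (3.9), we have $X\cap S\in\mathcal P$, $d(A'\setminus X)=\lambda+1$ and $h(S\setminus X,A'\cap X)=0$. Take $Q:=A'\setminus X$.

If there is no such $q$, then (3.4) gives $h(v,A'-v)-h(u,A'-v)\le1$. On the other hand,
$$h(v,A'-v)-h(S,A'-v)=c_v-\lambda\ge1 .$$
Hence $h(S-u,A'-v)=0$. Adding $d(A'-v)\ge2$ to the last display gives $h(v,A'-v)\ge\frac32$. So there is a movable edge $vq$ in $A'$. Take $Q:=\{v\}$.

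*Step 5: the switch $xy,vq\to xv,yq$ is improving.* It respects all bounds, because $h(yq)=0$, and it raises every minimum $u$–$v$ cut. Consider a lowered cut $Y$, with $y,q\in Y$ and $x,v\notin Y$. If $u\in Y$, then (3.10) applies.

Let $u\notin Y$. We show that each $w\in Y$ lies in a subset of $Y$ whose cut has value at most $d(Y)-2$. Then lowering $d(Y)$ reduces no $\lambda(a,b)$.

- If $w\in P$, then $P\in\mathcal P$. By (3.10), $d(Y\cap P)\le d(Y)+d(P)-d(Y\cup P)\le d(Y)-2$.
- If $w\in Q$, then $d(Q)=\lambda+1\le d(Y\cup Q)$. The edge $qv$ joins $Y\setminus Q$ to $Q\setminus Y$, so $d(Y\cap Q)\le d(Y)-2$.
- Let $w\in B\cup B'$. We have $d(P\setminus Y)\ge d(P)$ and $d(Q\setminus Y)\ge d(Q)$. By the second cut identity, deleting $P$ and then $Q$ from $Y$ does not increase the cut. Since $h(B,B')=0$, we get $d(Y\cap B)+d(Y\cap B')\le d(Y)$. Both terms are at least 2.

The switch is therefore improving, which is the desired contradiction. □

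### 3.4 Balancing a Realization

**(3.11) Lemma.** Assume (3.6), and suppose that a $\tau$-realization exists. Then a survivable one exists in each of the following cases:

(i) $\tau=\emptyset$ and $\rho\ge0$;

(ii) $|\tau|=3$, $\rho\ge1$, and $\tau$ meets $\{1,2\}$ or contains two nodes $w$ with $c_w>2\mu$.

**Proof.** By (3.7), it suffices to find a balanced realization. Put $o_x:=\max\{0,\max_y h(xy)-c_x/2\}$, and choose $h$ so that $(o_p,\dots,o_3)$ is lexicographically minimal.

*Claim. If $x\ge3$, $y<x$, $h(xy)>c_x/2$ and $v\in\{1,2\}\setminus\{y\}$, then $h(xv)\ge h(xy)-1$.*

Otherwise the set $Z:=U\setminus\{x,y,v\}$ satisfies
$$h(v,Z)-h(y,Z)=c_v-c_y+h(xy)-h(xv)>1.$$
By (3.4), there is a movable edge $vw$ with $w\in Z$ and $h(vw)\ge h(yw)+1$. The switch $xy,vw\to xv,yw$ keeps $h\le\mu$, lowers $o_x$, and does not raise $o_w$. Since $y,v<x$, this contradicts minimality.

Suppose that $h$ is not balanced. Let $x\ge3$ be the largest node with $o_x>0$, and let $h(xy)>c_x/2$. Then $y<x$. If $y\ge 3$, the claim gives $c_x\ge(3c_x-1)/2$, which is false. So we may assume $y=1$. The claim then forces $h(x1)=(c_x+1)/2$ and $h(x2)=(c_x-1)/2$, and $x$ has no other neighbors.

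Put $m_2:=\mu$ and $m_w:=\min\{\mu,\lfloor c_w/2\rfloor\}$ for $w\ge3$. Let $e_w:=m_w-\lceil h(1w)\rceil$. The $e_w$ sum to $\rho-1$ if $1\in\tau$, and to $\rho$ otherwise. Also $e_x\le-1$. Hence $\sum_{w\ne1,x}e_w\ge1$, and this sum is at least 2 in case (ii) if $1\notin\tau$.

Take $w$ with $e_w\ge1$. There is no movable edge $ww'$ with $w'\notin\{1,2,x\}$. Otherwise the switch $x1,w'w\to xw',1w$ would lower $o_x$ and raise no other $o$-value.

If $w=2$, then (3.6) gives
$$h(2,U\setminus\{1,2,x\})\ge K-(\mu-1)-(c_x-1)/2\ge\tfrac32 ,$$
so such an edge exists. Hence $w\ge3$.

Let $\theta\le1$ be the $t$-weight from $w$ to nodes outside $\{1,2\}$. Then $h(w1)\le c_w/2-e_w$ and $h(w2)\ge c_w/2+e_w-\theta$. The claim excludes $h(w2)>c_w/2$. Hence $e_w=\theta=1$ and $c_w=2h(w2)\le2\mu$.

So we are in case (ii), with $w\in\tau$ and $\tau\cap\{1,2\}=\emptyset$. By hypothesis there is at most one such $w$. This gives $\sum_{w\ne1,x}e_w\le1$, a contradiction. □

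### 3.5 The Degree Conditions

For disjoint $S,T\subseteq U$ let $R:=U\setminus(S\cup T)$ and
$$\sigma(S,T):=\mu|S|(p-1-|T|)+c(T)-c(S).$$
If $S\neq\emptyset$, then $\sigma(S,T)\ge\Delta_{|S|}$. Moreover, $\Delta_1>0$ if $K\le\mu$, and $\Delta_1\ge\Delta_2/2$ otherwise. So if $\Delta_s\ge0$ for all $s\ge2$, then $\sigma\ge0$. If $\Delta_s\ge1$ for all $s\ge2$, then $\sigma(S,T)\ge1$ whenever $S\cup T\ne\emptyset$.

The next lemma uses the rounding argument of Fulkerson, Hoffman and McAndrew [FHM65].

**(3.12) Lemma.** Let $|\tau|\in\{0,3\}$, and let $c(U)-|\tau|$ be even. A $\tau$-realization exists if, for all disjoint $S,T$,
$$\sigma(S,T)\ge l+i(1-l),\qquad\text{where } i=|\tau\cap S|,\ \ l=|\tau\cap T|.$$

**Proof.** We need a multigraph $g$ with degrees $f_w=c_w-1$ on $\tau$ and $f_w=c_w$ elsewhere. Its capacities are $\kappa=\mu-1$ on the sides of $\tau$ and $\kappa=\mu$ on all other pairs. Put $\kappa(aa)=0$. The hypothesis says that
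$$f(S)-f(T)\le\sum_{a\in S}\sum_{b\notin T}\kappa(ab).$$
For overlapping $S,T$, this follows from the case $(S\setminus T,T\setminus S)$. By the max-flow min-cut theorem, there is an integral matrix between 0 and $\kappa$ with row and column sums $f$. Averaging it with its transpose gives a half-integral $g$.

The fractional pairs form a graph with even degrees and an even number of edges. Round each component with an even number of edges alternately up and down along an Euler tour. Pair up the remaining components. Each has at least three nodes, so two paired components are joined by a pair $ab$ that is not a side of $\tau$. Change $g(ab)$ by $\pm1$ within $[0,\mu]$, and compensate by alternating roundings along Euler tours starting at $a$ and $b$. □

Combining (3.5), (3.11) and (3.12) gives the following.

**(3.13) Lemma.** If $c(U)$ is even, $\sigma\ge0$ and $\rho\ge0$, then a survivable $\emptyset$-realization exists. □

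For odd sums we obtain enough triangles to link all pairs.

**(3.14) Lemma.** Let $c(U)$ be odd, $\rho\ge1$, and $\Delta_s\ge1$ for all $s\ge2$. Then a survivable $\tau$-realization exists

- for $\tau=\{1,p,x\}$, whenever $1<x<p$; and
- for at least one of $\tau=\{1,x,y\}$ and $\tau=\{p,x,y\}$, whenever $1<y<x<p$.

**Proof.** By (3.5), we may assume (3.6). Since $\sigma\ge1$ whenever $S\cup T\neq\emptyset$, the condition of (3.12) can fail in only two ways:

(I) $l=0$, $i\ge2$ and $\sigma<i$;

(II) $i=0$, $l\ge2$ and $\sigma<l$.

*If $1\in\tau$, then (II) does not occur.* Let $i=0$ and $l\ge 2$. Put $s:=|S|$, $D:=\mu(s-1+|R|)$ and $\gamma:=c_1-D$. Then $\sigma\ge c(T)-s\gamma$, so we may assume $s,\gamma\ge1$.

If $1\in R$, then $l=2$. Moving node 1 to $S$ lowers $\sigma$ by $\gamma$, so $\sigma\ge2$.

If $1\in T$, moving it to $S$ lowers $\sigma$ by $2\gamma-2\mu+\mu|R|$. So $\sigma\ge3$ if $\gamma>\mu$. If $\gamma\le\mu$, then
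$$\sigma\ge c(T)-c_1+(s-1)(\mu-\gamma)+\mu|R|\ge l-1+|R|.$$
This suffices unless $R=\emptyset$. In that case $l=3$ and $\sigma\equiv c(U)$ is odd, so $\sigma\ge3$.

*If $p\in\tau$, then (I) does not occur.* The preceding argument used only that the entries are positive with odd sum, that $c_1$ is largest, and that $\sigma\ge1$. Apply it to $\bar c_w:=\mu(p-1)-c_w=\sigma(\{w\},\emptyset)$. This sequence satisfies $\sigma_{\bar c}(T,S)=\sigma_c(S,T)$, and its largest entry is at $p$.

Hence $\{1,p,x\}$-realizations exist, and (3.11) proves the first statement.

For the second, choose a $\{1,p,x\}$-realization $h$ with the integer $h(xy)$ minimum. Let $\pi$ be $1$ on $S$, $0$ on $R$ and $-1$ on $T$. Then
$$\sigma(S,T)=\sum_{ab}\Bigl[(\pi_a+\pi_b)^+\bigl(\mu-h(ab)\bigr)+(-\pi_a-\pi_b)^+\,h(ab)\Bigr].$$

Suppose that $h(xy)\le\mu-1$. If $\tau=\{1,x,y\}$ has $l=0$ and $i\ge2$, then the pair $xy$ contributes at least $i-1$ and the pair $1x$ at least $\frac12$. So (I) does not occur, and (3.12) and (3.11) apply to this $\tau$.

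Suppose that $h(xy)=\mu$. In the same way, the pairs $xy$ and $px$ exclude (II) for $\tau=\{p,x,y\}$. If $y=2$, then (3.11) applies.

Let $y\ge3$. If $h(x2)<\mu$, then $h(2,Z)>h(y,Z)$ for $Z=U\setminus\{2,x,y\}$. All weights at 2 and $y$ are integral, so some switch $xy,2w\to x2,yw$ respects the bound $\mu$ and lowers $h(xy)$. Hence $h(x2)=\mu$. Thus $c_y\ge c_x>2\mu$, and (3.11) applies again. □

### 3.6 Unused Pairs

Call a pair **used** if it has positive weight in some survivable $\emptyset$-realization. The uncrossing below follows the pattern of Frank's proof of Mader's theorem [F92].

**(3.15) Lemma.** Let $h$ be a survivable $\emptyset$-realization, and let $xy$ be a pair that is not used. Then there is a switch $xx',yy'\to xy,x'y'$ after which all cut conditions still hold. The bound $\mu$ may be exceeded on $x'y'$.

**Proof.** Applying (3.5) and (3.7) with $\tau=\{x,y\}$ shows that (3.6) holds and that no balanced $\emptyset$-realization contains $xy$. By balance and $\mu<K$, the neighborhoods $N(x)$ and $N(y)$ each have at least two nodes.

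Any distinct $x'\in N(x)$ and $y'\in N(y)$ are adjacent. Otherwise the switch would give a balanced realization containing $xy$.

If there is a node $x'\in N(x)\setminus N(y)$, then $N(y)$ is a clique. For if $y_1,y_2\in N(y)$ were nonadjacent, we could replace $xx',yy_1,yy_2$ by $xy,x'y,y_1y_2$. The symmetric statement also holds. So we may assume that $N(x)$ is a clique. If the two neighborhoods are disjoint, their union is a clique.

Call a nonempty set $Y\subseteq U\setminus\{x,y\}$ **dangerous** if $d(Y)\le\operatorname{con}_c(Y)+1$. If the lemma fails, then any distinct $x'\in N(x)$ and $y'\in N(y)$ lie in a common dangerous set.

No dangerous set contains $N(x)$. Otherwise its complement $X$ would satisfy
$$d(X)=c_x+d(X-x)\ge c_x+\operatorname{con}_c(X-x)\ge\operatorname{con}_c(X)+2 .$$
Likewise, none contains $N(y)$.

The function $\operatorname{con}_c$ is skew supermodular [F92]. That is, $\operatorname{con}_c(Y)+\operatorname{con}_c(Y')$ is at most its sum over $Y\cap Y'$ and $Y\cup Y'$, or at most its sum over $Y\setminus Y'$ and $Y'\setminus Y$. With the two cut identities, this gives:

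(†) If dangerous sets $Y,Y'$ intersect and an edge joins $Y\setminus Y'$ to $Y'\setminus Y$, then $Y\cup Y'$ is dangerous or $h(Y\cap Y',U\setminus(Y\cup Y'))\le1$.

Suppose that $x$ and $y$ have a common neighbor $w$. Choose a dangerous $Y\ni w$ with $Y\cap N(x)$ maximal. Take $b\in N(x)\setminus Y$ and a dangerous $Y'\ni b,w$. By maximality, $Y\cup Y'$ is not dangerous, and $Y\setminus Y'$ contains a node of $N(x)$. That node is adjacent to $b$. The edges $wx$ and $wy$ now contradict (†).

Otherwise $C:=N(x)\cup N(y)$ is a clique. Choose a dangerous set $Y$ meeting both neighborhoods, with $Y\cap C$ maximal. Let $Y'$ be any dangerous set meeting both $C\cap Y$ and $C\setminus Y$. As before, (†) gives $h(Y\cap Y',U\setminus(Y\cup Y'))\le1$. Every node of $C$ is adjacent to $x$ or $y$ and to the rest of $C$. Therefore
$$|Y'\cap Y\cap C|=1\qquad\text{and}\qquad C\setminus Y\subseteq Y'.$$

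Take $a\in N(x)\cap Y$, $a'\in N(y)\cap Y$, $b\in N(x)\setminus Y$ and $b'\in N(y)\setminus Y$. Take dangerous sets $Y_1\ni b,a'$ and $Y_2\ni a,b'$. Both contain $b$ and $b'$, and the edge $a'a$ joins their differences. By (†), $Y_1\cup Y_2$ is dangerous. It contains $a$, $a'$ and $b$, contrary to the last display. □

### 3.7 Proof of the Theorem

Suppose that $p\ge3$ and $c_p=2$, and let $c^-$ be obtained by deleting $c_p$. Then

$$\rho(c)=\rho(c^-)+1,\qquad\Delta_s(c)=\Delta_s(c^-)+2\ \ (2\le s<p),\qquad\Delta_p(c)\ge\Delta_{p-1}(c^-)+2. \tag{3.16}$$

**Proof of (3.1), necessity.** Take a feasible set satisfying (2.2) with equality, and shrink each part to a node. Repeatedly delete nodes of degree 1. These belong to $I_1$, and their deletion preserves the local connectivities of the other nodes.

The remaining graph, on a set $J\subseteq U$, has $\lceil c(J)/2\rceil$ edges and degrees $d_i\ge c_i$. So $d_i=c_i$ for all $i\in J$, except for one extra unit if $c(U)$ is odd.

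If $c(U)$ is even and $J=U$ for every such feasible set, then the face satisfies $x(\delta(W_1))=K$ and is not a facet. This proves the necessity in the last sentence of the theorem.

Now let any two parts be joined by exactly $\mu$ edges. Every graph with multiplicities at most $\mu$, degrees $d_i$, and $K$ edge-disjoint paths from 1 to 2 satisfies

$$\sum_{i\le s}d_i\le\mu s(s-1)+\sum_{i>s}\min\{d_i,\mu s\},\qquad K\le\mu+\sum_{i\ge3}\min\{\mu,\lfloor d_i/2\rfloor\}. \tag{3.17}$$

The first inequality counts edge ends. The second classifies the paths by their second node.

Suppose that $J\ne U$ for some feasible set on the face. Reinsert all but one of the deleted nodes by subdividing edges. Then (3.17) shows that $\rho(c^-)$ and all $\Delta_s(c^-)$ are at least $0$ if $c(U)$ is even, and at least $-1$ if it is odd. By (3.16), (b) or (a) holds.

Otherwise $J=U$ always, and $c(U)$ is odd. A facet must then contain a feasible set with $d_1=K+1$. Applying (3.17) to it gives (a).

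**Proof of (3.1), sufficiency.** Call a multigraph on $U$ **tight** if

- it has $\lceil c(U)/2\rceil$ edges, multiplicities at most $\mu$, and degrees at most $c_i+1$; and
- it satisfies the cut conditions for the types $\operatorname{con}(W_i)$.

Given a tight multigraph, choose any edges between the parts with these multiplicities. Add all edges inside the parts, or all but one. We claim that the result is feasible.

If not, take a violated cut $\delta(X)$ that splits as few parts as possible. It splits some part $W$. Since $W$ is solid, at least $r(W)$ chosen edges inside $W$ cross the cut. Hence $\operatorname{con}(X)>r(W)$. At most $2r(W)+1$ chosen edges leave $W$, so one of $W\cap X$ and $W\setminus X$ meets at most $r(W)$ of them. Moving this set to the other shore neither increases the cut nor decreases $\operatorname{con}(X)$. This contradicts the choice of $X$.

Let $\omega^Tx=\beta$ be an equation satisfied by the face. We show that it is a multiple of the equation given by (2.2), which proves that the face is a facet.

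Below we exhibit, for each pair $ij$, two tight multigraphs whose multiplicities on $ij$ differ by 1. By the claim, $\omega$ then vanishes inside the parts. It is also constant on the edges between $W_i$ and $W_j$: if there are at least two such edges, one of the two multigraphs uses a nonempty proper subset of them, and this subset is arbitrary. Call the constant $\omega_{ij}$. It remains to show that all $\omega_{ij}$ are equal.

*Case 1: (a) holds with $\rho\ge1$.* Let $h=g+t$ be a survivable $\tau$-realization with $|\tau|=3$. Adding any two sides of $\tau$ to $g$ gives a tight multigraph, because every cut that splits $\tau$ contains one of the two sides. So the three sides have equal coefficients. By (3.14), every pair containing 1 or $p$ has coefficient $\omega_{1p}$, and then so does every other pair.

*Case 2: (b) holds, or (a) holds with $\rho=0$.* We choose a node $z$ and a sequence $c'$ with even sum.

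Under (b), let $z:=p\in I_1$ and $c':=c^-$. By (3.16) and (3.13), $c'$ has a survivable $\emptyset$-realization. If $p=3$, we take $K\le\mu$ parallel edges instead, and the only pair is used.

Under (a), observe that $\Delta_2-2\rho$ is the number of $i\ge3$ with $c_i$ odd and $c_i<2\mu$. Let $z$ be such a node, and obtain $c'$ by lowering $c_z$ by 1. Then $\rho(c')=0$ and $\sigma_{c'}\ge0$, so (3.13) applies after sorting.

In this second situation, balance and $\rho(c')=0$ force every survivable $\emptyset$-realization $h$ of $c'$ to satisfy
$$h(12)=\mu,\qquad h(1w)=h(2w)=\min\{\mu,\lfloor c_w/2\rfloor\}\quad(w\ge3).$$
So all pairs meeting $\{1,2\}$ are used. The node $z$ has $(c_z-1)/2<\mu$ edges to each of 1 and 2, and no other edges. If a set $Y\not\ni 1$ has a larger requirement under $c$ than under $c'$, then $z\in Y$ and $2\notin Y$. For such a set $Y\ne\{z\}$ we have $d(Y)=c_z-1+d(Y-z)\ge c_z$. Thus only the cut around $z$ falls short.

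In both situations, the following multigraphs are therefore tight, for every survivable $\emptyset$-realization $h$ of $c'$:

1. $h+zw$, for any $w\ne z$.
2. $h-xy+zx+zy$, for any edge $xy$ of $h$ that avoids $z$.
3. $h-xx'-yy'+xy+zx'+zy'$, for any unused pair $xy$ that avoids $z$, where $x',y'$ are given by (3.15).

The third multigraph arises from the switch of (3.15) by rerouting the new edge $x'y'$ through $z$, and rerouting lowers no cut. Under (a), the nodes $x,y$ lie outside $\{1,2\}$. So the switch does not touch $z$, and the computation of $d(Y)$ above still applies.

The first family shows that all $\omega_{zw}$ have a common value $\alpha$. Comparing it with the second gives $\omega_{xy}=\alpha$ for all used pairs. The third then gives $\omega_{xy}=\alpha$ for the unused pairs. This completes the proof. □

### 3.8 Further Remarks

Theorem (3.1) leaves out two easy cases, and the lifting claim in its proof covers both for solid parts. If $p=2$ and more than $\operatorname{con}(W_1)$ edges join the parts, then any $\operatorname{con}(W_1)$ of them extend to a feasible set. If $\operatorname{con}(W_i)=1$ for all $i$, $p\ge3$, and any two parts are adjacent, one compares the Hamiltonian paths contained in a Hamiltonian cycle. In both cases the partition inequality of [GMS92] defines a facet. In a complete graph with $k+1$ parallel edges every part is solid, so these remarks and (3.3) contain [GMS92, Theorem (3.8)].

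When the numbers of edges between the parts are unequal, conditions (a) and (b) are proved here only to be sufficient. We do not treat parts that are not solid, nor the node-connectivity polytope.

## References

[BDDMM10] F. Bendali, I. Diarrassouba, M. Didi Biha, A. R. Mahjoub and J. Mailfert. A branch-and-cut algorithm for the $k$-edge connected subgraph problem. *Networks*, **55**, 13–32, 2010.

[C74] V. Chungphaisan. Conditions for sequences to be $r$-graphic. *Discrete Mathematics*, **7**, 31–39, 1974.

[C94] S. Chopra. The $k$-edge-connected spanning subgraph polyhedron. *SIAM Journal on Discrete Mathematics*, **7**, 245–259, 1994.

[CF70] W. Chou and H. Frank. Survivable communication networks and the terminal capacity matrix. *IEEE Transactions on Circuit Theory*, **CT-17**, 1970.

[E64] J. Edmonds. Existence of $k$-edge connected ordinary graphs with prescribed degrees. *Journal of Research of the National Bureau of Standards*, **68B**, 73–74, 1964.

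[EG60] P. Erdős and T. Gallai. Graphs with prescribed degrees of vertices (in Hungarian). *Matematikai Lapok*, **11**, 264–274, 1960.

[F92] A. Frank. On a theorem of Mader. *Discrete Mathematics*, **101**, 49–57, 1992.

[FC70] H. Frank and W. Chou. Connectivity considerations in the design of survivable networks. *IEEE Transactions on Circuit Theory*, **CT-17**, 486–490, 1970.

[FHM65] D. R. Fulkerson, A. J. Hoffman and M. H. McAndrew. Some properties of graphs with multiple edges. *Canadian Journal of Mathematics*, **17**, 166–177, 1965.

[GMS92] M. Grötschel, C. L. Monma and M. Stoer. Polyhedral and computational investigations for designing communication networks with high survivability requirements. Report, Konrad-Zuse-Zentrum Berlin, August 1992; *Operations Research*, **43**, 1012–1024, 1995. Numbering refers to the report.

[JS03] T. Jordán and Z. Szigeti. Detachments preserving local edge-connectivity of graphs. *SIAM Journal on Discrete Mathematics*, **17**, 72–87, 2003.

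[KM05] H. Kerivin and A. R. Mahjoub. Design of survivable networks: a survey. *Networks*, **46**, 1–21, 2005.

[M78] W. Mader. A reduction method for edge-connectivity in graphs. *Annals of Discrete Mathematics*, **3**, 145–164, 1978.

[MDMT17] M. Mahjoub, I. Diarrassouba, A. R. Mahjoub and R. Taktak. The survivable $k$-node-connected network design problem: valid inequalities and branch-and-cut. *Computers & Industrial Engineering*, **112**, 690–705, 2017.

[S22] J. M. Shook. Maximally edge-connected realizations and Kundu's $k$-factor theorem. arXiv:2204.04299, 2022.

[S92] M. Stoer. *Design of Survivable Networks*. Lecture Notes in Mathematics 1531, Springer, Berlin, 1992.
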